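# On the insufficiency of unidirectional incentive compatibility in auctions with correlated values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much revenue a seller gains when bidders cannot overbid. The gain is known to be zero for independent values. We consider risk-neutral bidders with correlated private values and finitely many types, under ex post incentive and participation constraints and with transfers of either sign. For one object and two bidders, the supremum of the ratio of the optimal revenues under unidirectional and full incentive compatibility is exactly $2-1/e$. With three or more bidders, it lies between $1.66$ and $1.8$. Over all downward-closed feasibility constraints on $n$ bidders, it is $(1+o(1))\ln n$. The one-object bounds follow from an exact characterization of the worst-case ratio that involves no prior. We also show that the gain vanishes for two bidders whose values are affiliated and have full support, with no regularity assumption, and that this fails for three bidders.

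Keywords: optimal auction, correlated values, incentive constraint, partial verification, affiliation

JEL Classification: C72; D44; D82

## 1 Introduction

This paper measures the value to a seller of ruling out overbids. Yoon (2026) proved that this value is zero when types are independent. We keep his finite type spaces, private values and risk neutrality, allow any correlation, and impose the constraints ex post. Our main result is that downward incentive constraints are then no longer sufficient, and that the worst-case gain from dropping the upward constraints can be characterized exactly. For one object, the gain is a factor of $2-1/e\approx1.632$ with two bidders, and a factor between $1.66$ and $1.8$ with any larger number. Under downward-closed feasibility constraints, it is asymptotic to $\ln n$. For one object and priors with full support, affiliation restores sufficiency with two bidders but not with three.

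The gain has a simple source. If overbidding is impossible, the seller can promise the object to several bidders at prices computed from their rivals' bids, and buy back the excess claims at the reported values. Correlation lets her make such buybacks rare. Full incentive compatibility forbids overlapping promises even at rare profiles. Our technical contribution is to turn this observation into an equivalence: the worst-case revenue ratio is the least supply with which a certain prior-free allocation problem can be solved.

The sufficiency of downward constraints goes back to Moore (1984), who treated one bidder. Celik (2006), Yang (2022), and Krähmer and Strausz (2025) study when it holds for a single agent. Yoon (2026) and Berzack, Oshman and Talgam-Cohen (2026) establish it for many bidders, with finite and continuous types respectively. Both papers assume independence. We know of no earlier treatment of the question for correlated values.

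Under Bayesian incentive and interim participation constraints, generic correlation permits full surplus extraction (Crémer and McLean, 1988). We therefore use the ex post formulation of Ronen (2001), Dobzinski, Fu and Kleinberg (2011), and Papadimitriou and Pierrakos (2015). Ronen's lookahead argument can be adapted to bound our one-object ratio by 2, and our results show that this bound is never tight. Roughgarden and Talgam-Cohen (2016) derive the optimal ex post auction under affiliation together with regularity. Our two-bidder theorem does not need regularity.

Section 2 sets up the two revenue problems. Section 3 gives the characterization and the bounds. Section 4 treats affiliated values, and Section 5 discusses a further interpretation and open questions. The longer arguments are in the appendices.

## 2 The formulation with correlated values

There are $n\ge2$ bidders and, except in Section 3.3, one object. Bidder $i$'s value belongs to a finite set $\Theta_i\subset(0,\infty)$. The profile $\theta$ has an arbitrary distribution $p$ on $\Theta=\prod_i\Theta_i$. The words "increasing" and "decreasing" are meant weakly.

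### 2.1. The mechanism

A *rule* is a map $a:\Theta\to\mathbb R^n_+$. It is *feasible* if $\sum_i a_i(\theta)\le1$ for all $\theta$, and *monotone* if each $a_i$ is increasing in $\theta_i$. A mechanism consists of a feasible rule $a$ and payments $x:\Theta\to\mathbb R^n$. Write $u_i(\theta)=\theta_ia_i(\theta)-x_i(\theta)$.

The mechanism is individually rational (IR) if $u_i(\theta)\ge0$ for all $i$ and $\theta$. It is incentive compatible (IC) if
$$u_i(\theta)\ge u_i(s,\theta_{-i})+(\theta_i-s)a_i(s,\theta_{-i})\qquad\forall i,\ \forall\theta\in\Theta,\ \forall s\in\Theta_i. \tag{1}$$
It is unidirectionally incentive compatible (UIC) if (1) holds whenever $s\le\theta_i$.

Let $R(p)$ and $R^U(p)$ be the optimal expected revenues of IR mechanisms under IC and UIC, respectively. Our object of study is
$$\rho_n=\sup_{\Theta,\,p}\frac{R^U(p)}{R(p)}.$$
If $p$ is a product distribution, then $R^U(p)=R(p)$. This follows from Yoon's theorem, because ex post constraints imply their interim versions and Myerson's (1981) auction satisfies the ex post constraints.

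### 2.2. Upper envelopes and revenue

For real $t\ge0$, define the upper envelope
$$\bar a_i(t,\theta_{-i})=\max\{a_i(s,\theta_{-i}):s\in\Theta_i,\ s\le t\},$$
where the maximum of the empty set is zero. For any rule $a$, feasible or not, put
$$x_i^a(\theta)=\theta_ia_i(\theta)-\int_0^{\theta_i}\bar a_i(t,\theta_{-i})\,dt,\qquad T_a(\theta)=\sum_ix_i^a(\theta). \tag{2}$$
The following is the ex post form of the envelope characterization in Krähmer and Strausz (2025) and Yoon (2026).

**Proposition 1.** *$R^U(p)$ is the maximum of $E_p[T_a]$ over feasible rules, and $R(p)$ is its maximum over feasible monotone rules.*

Proof: Fix $i$ and $\theta_{-i}$. We show by induction on the type that UIC and IR imply $u_i(\theta_i)\ge\int_0^{\theta_i}\bar a_i$. For the lowest type this is IR. For any other type, let $s$ maximize $a_i$ among the types strictly below $\theta_i$. Then $\bar a_i=a_i(s)$ on $[s,\theta_i)$, so (1) and the induction hypothesis give the claim. Hence $x_i\le x_i^a$.

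The payments $x^a$ satisfy IR, and they satisfy UIC because $\int_s^{\theta_i}\bar a_i\ge(\theta_i-s)a_i(s)$ for $s\le\theta_i$. Adding two opposite constraints in (1) shows that IC requires monotonicity. If $a$ is monotone, then $\int_{\theta_i}^s\bar a_i\le(s-\theta_i)a_i(s)$ for $s>\theta_i$, which gives the upward constraints. *Q.E.D.*

Both revenues are therefore continuous in $p$. In particular, $\rho_n$ is unchanged if we require full support.

Suppose $b$ is monotone. Let $\Delta b_i(s,\theta_{-i})$ be its increment at type $s$, starting from zero, and let $s^+$ be the next type above $s$. Summation by parts gives
$$x_i^b(\theta)=\sum_{s\le\theta_i}s\,\Delta b_i(s,\theta_{-i}), \tag{3}$$
$$b_i(\theta)=\frac{x_i^b(\theta)}{\theta_i}+\sum_{s<\theta_i}\Big(\frac1s-\frac1{s^+}\Big)x_i^b(s,\theta_{-i}). \tag{4}$$
Thus the payments of a monotone rule are linear in the rule, nonnegative, and increasing in the bidder's own type. Conversely, by (3), any nonnegative payments that are increasing in the own type come from a unique monotone rule.

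## 3 Insufficiency of unidirectional incentive compatibility

### 3.1. A prior-free characterization

A *$\rho$-cover* of $\Theta$ is a pair $(y,w)$ of monotone rules such that, for all $i$ and $\theta$,
$$0\le w_i(\theta)-y_i(\theta)\le1,\qquad\sum_jw_j(\theta)\le\rho, \tag{5}$$
$$T_y(\theta)+\theta_i\big(w_i(\theta)-y_i(\theta)\big)\ge\theta_i. \tag{6}$$
Think of a seller with $\rho$ units. She runs the auction $y$ and reserves a further $w_i-y_i$ units for each bidder $i$. Condition (6) says that selling any one bidder his reserved amount at his value would bring total revenue up to that value. For example, the second-price auction, with one more unit reserved for its winner, is a 2-cover.

We will show that covers are both sufficient and necessary for a revenue bound. Necessity requires a family of unfavorable priors, which we now describe.

Let $V=\prod_iV_i$ be a finite type space, and let $P=\prod_iP_i$ with $P_i=V_i\cup\{\infty\}$. A *state* $(v,\pi)\in V\times P$ gives each bidder a value and a price. Bidder $i$ *accepts* if $v_i\ge\pi_i$. Let $\mathcal B$ be the set of families $(b^\pi)_{\pi\in P}$ of feasible monotone rules on $V$ such that $b_i^\pi$ depends on $\pi$ only through $\pi_i$. This set is a polytope.

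Suppose $\mu$ is a distribution of states under which all accepting bidders can always be served together. Lemma 1 of Appendix A constructs a sequence of priors $p_L$ and a family $b\in\mathcal B$ such that
$$R^U(p_L)\ge E_\mu\Big[\sum_{i:\,v_i\ge\pi_i}\pi_i\Big],\qquad\limsup_LR(p_L)\le E_\mu[T_{b^\pi}(v)]. \tag{7}$$

**Theorem 1.** *For one object, $n\ge2$ bidders and $\rho\ge1$, the following are equivalent.*

*(i) $\rho_n\le\rho$.*

*(ii) Every finite type space has a $\rho$-cover.*

*(iii) For every finite type space and every feasible rule $a$, there is a feasible monotone rule $b$ with $\rho T_b(\theta)\ge T_a(\theta)$ at every profile $\theta$.*

Proof: Proposition 1 shows that (iii) implies (i).

(ii) $\Rightarrow$ (iii). Let $(y,w)$ be a $\rho$-cover, put $d=w-y$, and define $b$ by
$$\rho b_i=y_i+\bar a_id_i=(1-\bar a_i)y_i+\bar a_iw_i.$$
The functions $y_i$, $w_i$ and $\bar a_i$ are increasing in $\theta_i$, with $w_i\ge y_i$ and $0\le\bar a_i\le1$. Hence $b$ is monotone. It is feasible because $\rho b\le w$.

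Since $\bar a_i\ge a_i$ and $0\le d_i\le1$, formula (2) gives
$$\rho T_b\ge T_y+\sum_i\theta_ia_id_i-\sum_i\int_0^{\theta_i}\bar a_i.$$
Because $T_y\ge0$ and $\sum_ia_i\le1$, the first two terms add up to at least $\sum_ia_i(T_y+\theta_id_i)$. By (6), this is at least $\sum_ia_i\theta_i$. Thus $\rho T_b\ge T_a$.

(i) $\Rightarrow$ (ii). Fix a type space $V$. Call a state *simple* if $\pi_i=v_i$ for one bidder $i$ and $\pi_j>v_j$ for all other bidders. Let $Z(v,\pi)=v_i$ at such a state. By (i) and (7), for every distribution $\mu$ on simple states there is $b\in\mathcal B$ with $E_\mu[\rho T_{b^\pi}(v)-Z]\ge0$. This expression is bilinear in $(\mu,b)$. The minimax theorem therefore gives a single $b\in\mathcal B$ such that
$$\rho T_{b^\pi}(v)\ge Z(v,\pi)\quad\text{at every simple state.} \tag{8}$$

For $q\in P_i$, write $\beta_i^q$ for $\rho b_i^\pi$ when $\pi_i=q$, and write $\xi_i^q$ for its payment. Define
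$$B_i(v)=\max_{q\in P_i}\beta_i^q(v),\qquad g_i(v)=\min_{q\in P_i,\ q>v_i}\xi_i^q(v).$$
The rule $B$ is monotone. The maximizing prices can be chosen separately for each bidder, so $\sum_iB_i\le\rho$. The function $g_i$ is nonnegative and increasing in $v_i$, since it is a minimum of increasing functions over a shrinking set. Let $y$ be the monotone rule with payments $g$.

If $q\ge v_i$, then $\xi_i^q\ge g_i$ at every type of bidder $i$ strictly below $v_i$. So (4) yields
$$v_i\big(\beta_i^q(v)-y_i(v)\big)\ge\xi_i^q(v)-g_i(v). \tag{9}$$
Taking $q=\infty$ shows that $B_i\ge y_i$. Now apply (8) with $\pi_i=v_i$ and with each other $\pi_j$ attaining the minimum in $g_j(v)$. Together with (9), this gives
$$v_i\le\xi_i^{v_i}(v)+\sum_{j\ne i}g_j(v)\le T_y(v)+v_i\big(B_i(v)-y_i(v)\big).$$
Setting $w_i=\min\{B_i,y_i+1\}$ makes $(y,w)$ a $\rho$-cover. *Q.E.D.*

### 3.2. The gain for one object

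**Theorem 2.** *For one object, $\rho_2=2-1/e$, and $1.66<\rho_n\le9/5$ for every $n\ge3$.*

Proof: For the upper bounds, we construct covers on all of $(0,\infty)^n$, with $T_y$ in (6) replaced by
$$G(\theta)=\sum_i\Big[\theta_iy_i(\theta)-\int_0^{\theta_i}y_i(t,\theta_{-i})\,dt\Big].$$
Restricting a monotone $y$ to a finite type space can only lower the integrals. Hence $T_y\ge G$, and the restriction is a cover.

Rank the bidders by value, breaking ties by index, and use the subscript $(j)$ for rank $j$. For $n=2$, put $z=\theta_{(2)}/\theta_{(1)}$ and
$$y_{(1)}=(1+z)e^{-z}-e^{-1},\qquad y_{(2)}=0,$$
$$w_{(1)}=1+e^{-z}-e^{-1},\qquad w_{(2)}=1-e^{-z}.$$
The ratio $z$ increases in the lower value and decreases in the higher value, and both rules jump upward when a bidder overtakes his rival. So both rules are monotone.

The higher bidder pays $\theta_{(2)}/e$ at $z=1$. As his value varies, his payment changes by $\theta_{(1)}\,dy_{(1)}=-\theta_{(2)}e^{-z}\,dz$. Therefore $G=\theta_{(2)}e^{-z}$, and $w_i-y_i=1-G/\theta_i\in[0,1]$ for both bidders. Finally, $w_{(1)}+w_{(2)}=2-1/e$. Theorem 1 gives $\rho_2\le2-1/e$.

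For $n\ge3$, Lemma 2 of Appendix B constructs a $9/5$-cover.

Conversely, Theorem 1 provides a $\rho_n$-cover of every finite type space. Lemma 3 of Appendix C shows that this forces $\rho_2\ge2-1/e$, and $\rho_n>1.66$ for $n\ge3$. *Q.E.D.*

By part (iii) of Theorem 1, the upper bounds hold profile by profile. The conversion of a UIC mechanism into an IC mechanism is explicit and does not use the prior.

### 3.3. General feasibility constraints

Now suppose that the sets of bidders who can be served together form a family $\mathcal I$ that contains all singletons and is closed under taking subsets. A rule is feasible if its values lie in the convex hull of the indicator vectors of these sets. Proposition 1 holds with the same proof. Let $\rho_n^*$ be the supremum of $R^U(p)/R(p)$ over $\mathcal I$, $\Theta$ and $p$.

**Theorem 3.** *$\rho_n^*/\ln n\to1$ as $n\to\infty$.*

The proof is in Appendix D. The lower bound already holds when the bidders are split into groups and only one group can be served.

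## 4 Sufficiency under affiliation

We return to one object. A distribution is *affiliated* if $p(\theta\vee\theta')p(\theta\wedge\theta')\ge p(\theta)p(\theta')$ for all $\theta,\theta'$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Theorem 4.** *(a) If $n=2$ and $p$ is affiliated with full support, then $R^U(p)=R(p)$. This revenue is attained by a deterministic IC auction in which each bidder's price is increasing in his rival's bid.*

*(b) For $n=3$, there is an affiliated $p$ with full support such that $R^U(p)>R(p)$.*

The proof of (a) uses the two-bidder rounding of Dobzinski, Fu and Kleinberg (2011) and the partial-sum argument behind the interval dominance order of Quah and Strulovici (2009).

Proof: (a) Write a profile as $(s,t)$. For price functions $\pi_1:\Theta_2\to\Theta_1\cup\{\infty\}$ and $\pi_2:\Theta_1\to\Theta_2\cup\{\infty\}$, call $(s,t)$ a *conflict* if $s\ge\pi_1(t)$ and $t\ge\pi_2(s)$. Let $W(\pi_1,\pi_2)$ be the expected sum of accepted prices, less a charge of $\min\{s,t\}$ at each conflict.

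We first show that $R^U(p)\le\max W$. For a feasible rule $a$,
$$T_a=T_{\bar a}-\sum_i\theta_i(\bar a_i-a_i)\le T_{\bar a}-\min\{s,t\}(\bar a_1+\bar a_2-1)^+. \tag{10}$$
Draw $\omega$ uniformly from $(0,1)$. Let $\pi_1(t)$ be the least type $s$ with $\bar a_1(s,t)>\omega$, and let $\pi_2(s)$ be the least type $t$ with $\bar a_2(s,t)>1-\omega$. A price is infinite if there is no such type. Bidder $i$ then accepts with probability $\bar a_i$, and both accept with probability $(\bar a_1+\bar a_2-1)^+$. By (3), the mean of $W$ over $\omega$ equals the expectation of the right-hand side of (10), which proves the bound.

Among the maximizers of $W$, choose one that is maximal in the pointwise order. Then $\pi_1(t)$ is the largest maximizer of
$$W_t(q)=\sum_{s\ge q}p(s,t)\big(q-c(s,t)\big),\qquad c(s,t)=\min\{s,t\}\,\mathbf 1\{t\ge\pi_2(s)\},$$
where $W_t(\infty)=0$. Note that $c$ is increasing in $t$.

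We claim that $\pi_1$ is increasing. Suppose instead that $t<t'$ and $q=\pi_1(t')<q'=\pi_1(t)$. Define
$$f(s)=\begin{cases}q-c(s,t')&\text{if }q\le s<q',\\ q-q'&\text{if }s\ge q'.\end{cases}$$
For every price $k>q$,
$$\sum_{q\le s<k}p(s,t')f(s)\ge W_{t'}(q)-W_{t'}(\min\{k,q'\})>0.$$
The first inequality drops only negative terms. The second holds because $q$ is the largest maximizer at $t'$.

By affiliation, $p(s,t)/p(s,t')$ is positive and decreasing in $s$. Summation by parts thus gives $\sum_{s\ge q}p(s,t)f(s)>0$. Since $c(s,t)\le c(s,t')$, it follows that $W_t(q)>W_t(q')$, a contradiction. So $\pi_1$ is increasing, and by symmetry so is $\pi_2$.

Suppose there is a conflict, and take a minimal one $(s,t)$. Since $\pi_2$ is increasing, $(\pi_1(t),t)$ is also a conflict, so $s=\pi_1(t)$. Likewise $t=\pi_2(s)$. By symmetry, assume $s\le t$. Then $c(s,t)=s$, so type $s$ contributes zero to $W_t(s)$. Raising $\pi_1(t)$ to the next price therefore does not lower $W_t$, which contradicts maximality.

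Hence there is no conflict. The prices define a feasible monotone rule with revenue $\max W\ge R^U(p)$.

(b) Let $\Theta_1=\Theta_2=\{2,3,6\}$ and $\Theta_3=\{4,8\}$. Put $m(2)=4$ and $m(3)=m(6)=1$. Let $N$ be the number of bidders among the first two whose value exceeds 2. Take $p$ proportional to the weights
$$m(\theta_1)m(\theta_2)\ \text{ if }\theta_3=4,\qquad 2^{N-1}m(\theta_1)m(\theta_2)\ \text{ if }\theta_3=8.$$
The logarithm of the weight is a separable function plus $(\ln2)\,N\,\mathbf 1\{\theta_3=8\}$. It is supermodular, so $p$ is affiliated. We measure revenue with the unnormalized weights.

By (2), the revenue of any monotone rule $b$ is the weighted sum of $\sum_i\phi_ib_i$, where
$$\phi_i(\theta)=\theta_i-(\theta_i^+-\theta_i)\frac{\sum_{s>\theta_i}p(s,\theta_{-i})}{p(\theta)}$$
and $\phi_i=\theta_i$ at the highest type. When $\theta_3=8$, bidder 3 has the largest virtual value. When $\theta_3=4$, the types $2,3,6$ have virtual values $3/2,0,6$, and bidder 3 has virtual value $4-2^{N+1}$.

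Let $C$ be the weighted sum of $\max_i\phi_i$ over all profiles other than $(2,3,4)$, $(3,2,4)$ and $(3,3,4)$. A feasible monotone rule earns at most
$$C+6b_1(2,3,4)+6b_2(3,2,4)\le C+6b_1(3,3,4)+6b_2(3,3,4)\le C+6.$$

Now let $a$ serve bidder 1 at $(2,3,4)$ and $(3,3,4)$, bidder 2 at $(3,2,4)$, and a bidder with the largest virtual value elsewhere. Then $\bar a$ differs from $a$ only in that $\bar a_2(3,3,4)=1$. The monotone rule $\bar a$ earns $C+12$. Buying back bidder 2's claim at $(3,3,4)$ costs 3, so $a$ earns $C+9$. *Q.E.D.*

## 5 Discussion

The constants $\rho_n$ also have an interpretation that does not involve verification. Let $R^S(p)$ be the optimal revenue when IC and IR are imposed only among profiles of positive probability. Setting the allocation to zero elsewhere, and applying the first step of the proof of Proposition 1 within the support, shows that $R^S\le R^U$. The UIC rule of Lemma 1 is a posted-price rule on the support, so (7) also holds with $R^S$ in place of $R^U$. The proof of Theorem 1 then gives $\sup R^S/R=\rho_n$. Thus $\rho_n$ is also the worst-case factor by which the optimal revenue falls when profiles once thought impossible receive vanishingly small probability.

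We have not found the exact value of $\rho_n$ for $n\ge3$, although Theorem 2 shows that it exceeds $\rho_2$. The worst-case gain under affiliation with three or more bidders is also open. Finally, our UIC mechanisms sometimes pay losing bidders, so the lower bounds do not apply to a seller who cannot make such payments.

## Appendix A

The construction hides information in the low-order digits of values, a familiar device for correlated priors, and splits it among the bidders by additive secret sharing. It applies to one object and to the constraints of Section 3.3.

**Lemma 1.** *(Encoding) Let $\mu$ be a distribution on $V\times P$ under which the set of accepting bidders is feasible with probability one. Then there are a sequence of priors $p_L$ on finite type spaces and a family $b\in\mathcal B$ that satisfy (7).*

Proof: Identify each $P_i$ with a cyclic group. Given $\pi$, draw shares $(\ell_{ji})_{j\ne i}$ in $P_i$ uniformly subject to $\sum_{j\ne i}\ell_{ji}=\pi_i$, independently across $i$. Bidder $j$'s *label* is $\ell_j=(\ell_{ji})_{i\ne j}$.

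The labels $\ell_{-i}$ determine $\pi_i$. Their distribution depends on $\pi$ only through $\pi_i$, because they omit one share of every other price.

Take $L$ so large that $1/L$ is below every gap in every $V_i$. Give each bidder an independent counter $c_i$, uniform on $\{1,\dots,L\}$. Choose offsets $\varepsilon_i(c_i,\ell_i)\in(0,1/L)$ that are strictly increasing in the lexicographic order, with the counter first. Draw $(v,\pi)$ from $\mu$, and let $p_L$ be the distribution of the values
$$\theta_i=v_i+\varepsilon_i(c_i,\ell_i).$$
The set $\Theta_i$ consists of all numbers of this form. Each of them determines $(v_i,c_i,\ell_i)$.

Consider the rule that decodes the state and serves the accepting bidders if this is feasible, and serves nobody otherwise. Since $\pi_i$ is a function of $\theta_{-i}$, its envelope satisfies $\bar a_i(t,\theta_{-i})\le\mathbf 1\{t\ge\pi_i\}$. On the support of $p_L$, each accepting bidder thus pays at least $\pi_i$, and the others pay zero. This proves the first half of (7).

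Next, let $a^L$ be an optimal feasible monotone rule for $p_L$. For every state $(v,\pi)$, including those of probability zero, let $b^{L,\pi}(v)$ be the average of $a^L$ over the counters and labels drawn as above. Their distribution does not depend on $v$, so each $b^{L,\pi}$ is feasible and monotone.

Fix the counters and labels. Bidder $i$'s types with base values $s$ and $s^+$ differ by exactly $s^+-s$, and between them the envelope of $a_i^L$ is at least its value at the lower one. Using this in (2) and averaging, his expected payment at state $(v,\pi)$ is at most
$$\Big(v_i+\frac1L\Big)b_i^{L,\pi}(v)-\sum_{s\in V_i,\ s<v_i}(s^+-s)\,b_i^{L,\pi}(s,v_{-i}).$$
Hence $R(p_L)\le E_\mu[T_{b^{L,\pi}}(v)]+n/L$.

Finally, fix $v_i$ and $\theta_{-i}$. By monotonicity, bidder $i$'s allocation at $(c_i,\ell_i)$ is at most his allocation at $(c_i+1,\ell_i')$, for $c_i<L$ and any two labels. So his allocation, averaged over $c_i$, varies by at most $1/L$ with his own label. Since the distribution of $\ell_{-i}$ depends only on $\pi_i$,
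$$|b_i^{L,\pi}(v)-b_i^{L,\pi'}(v)|\le1/L\quad\text{whenever }\pi_i=\pi_i'.$$
Pass to a subsequence along which $b^L$ converges. Its limit belongs to $\mathcal B$ and satisfies the second half of (7). *Q.E.D.*

## Appendix B

**Lemma 2.** *(A cover for many bidders) For $n\ge3$, every finite type space has a $9/5$-cover.*

Proof: We work on $(0,\infty)^n$, as in the proof of Theorem 2. Put $z=\theta_{(2)}/\theta_{(1)}$ and $r=\theta_{(3)}/\theta_{(2)}$. For given $r$, define
$$\gamma(z)=\max\{r,\,1-\tfrac35z\},\qquad\eta(z)=\gamma(z)-\tfrac25r^2z.$$
The function $\eta$ is decreasing, and $\eta(1)\ge r-\frac25r^2\ge\frac25r^2$. Set
$$y_{(1)}=\tfrac25r(1-r)+z\eta(z)+\int_z^1\eta,\qquad y_{(2)}=\tfrac25rz,$$
$$w_{(1)}=y_{(1)}+1-z\gamma(z),\qquad w_{(2)}=y_{(2)}+1-\gamma(z).$$
All other bidders have $y_i=w_i=0$.

*Monotonicity.* Fix a bidder whose two highest rivals have values $m_1\ge m_2$, and let $t$ be his own value. While he ranks second,
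$$y=\frac{2m_2}{5m_1},\qquad w-y=1-\max\Big\{\frac{m_2}t,\ 1-\frac{3t}{5m_1}\Big\}.$$
Both are increasing in $t$. When he becomes first, $w-y$ does not jump, and $y$ jumps by $\eta(1)-\frac25r^2\ge0$.

While he ranks first, $r=m_2/m_1$ is fixed and $z$ decreases in $t$. We have $dy=z\,d\eta$ and
$$w_{(1)}=1+\tfrac25r(1-r)-\tfrac25r^2z^2+\int_z^1\eta.$$
So both $y$ and $w$ are decreasing in $z$, and hence increasing in $t$.

*Revenue.* The second bidder pays $\theta_{(3)}y_{(2)}=\frac25\theta_{(2)}r^2z$. At $z=1$, the first bidder pays $m_1y_{(1)}-\frac25r(m_1-m_2)=m_1\eta(1)$. His payment then changes by $\theta_{(1)}\,dy=m_1\,d\eta$, so it equals $\theta_{(2)}\eta(z)$. Hence $G=\theta_{(2)}\gamma(z)\ge\theta_{(3)}$. It follows that $w_i-y_i=(1-G/\theta_i)^+$ for every bidder, which gives (6) and the first part of (5).

*Supply.* Adding $w_{(1)}$ and $w_{(2)}$ gives $\sum_iw_i=(9-F(z))/5$, where
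$$F(z)=5\Big(\gamma(z)-\int_z^1\gamma\Big)-(1-r)(1+3r)-2rz+r^2z^2.$$
It remains to show that $F\ge0$ on $[0,1]$. Let $z_0=\min\{1,\frac53(1-r)\}$. On $(0,z_0)$ we have $F''=-3+2r^2<0$, so on $[0,z_0]$ it suffices to check the endpoints.

If $r\le2/5$, then $z_0=1$, and
$$F(0)=\tfrac32-(1-r)(1+3r)\ge\tfrac32-\tfrac43>0,\qquad F(1)=(1-2r)^2\ge0.$$

If $r>2/5$, then $F(0)=(1-r)(7r-1)/6\ge0$. On $[z_0,1]$, the function $F(z)=3rz+r^2z^2-(1-r)(1+3r)$ is increasing, and
$$F(z_0)=(1-r)\Big[2r-1+\tfrac{25}9r^2(1-r)\Big].$$
The bracket equals $1/15$ at $r=2/5$ and is increasing on $[2/5,1/2]$. It is clearly nonnegative for $r\ge1/2$. *Q.E.D.*

## Appendix C

We integrate the cover inequalities against a weighted equal-revenue distribution. The use of this distribution for prior-free lower bounds follows Goldberg, Hartline, Karlin and Saks (2004).

**Lemma 3.** *(Necessary supply) Suppose every finite type space for $n$ bidders has a $\rho$-cover. Then $\rho\ge2-1/e$ if $n=2$, and $\rho>1.66$ if $n\ge3$.*

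Proof: Fix $\lambda>1$ and take covers of $\{1,\lambda,\dots,\lambda^N\}^n$ for all $N$. Their values lie in $[0,\rho]$, and each cover inequality involves finitely many values. A diagonal argument therefore gives a $\rho$-cover $(y,w)$ of $\{1,\lambda,\lambda^2,\dots\}^n$.

Extend $y$ and $G=T_y$ to $[1,\infty)^n$ by rounding each value down to the grid. Then $y_i(\cdot,\theta_{-i})$ is the distribution function of a finite measure $\nu_i(\cdot\mid\theta_{-i})$ on $[1,\infty)$. By (3),
$$G(\theta)=\sum_i\int_{s\le\theta_i}s\,\nu_i(ds\mid\theta_{-i}).$$
Put $\sigma=\rho+n(\lambda-1)$. Since $(1-\lambda u)^+\ge(1-u)^+-(\lambda-1)$ for $u\ge0$, conditions (5) and (6) imply
$$\sum_iy_i(\theta)+\sum_i\big(1-G(\theta)/\theta_i\big)^+\le\sigma. \tag{A1}$$

Let $\theta_i\to\infty$ with $\theta_{-i}$ fixed. The rivals' payments remain bounded, and bidder $i$'s payment divided by $\theta_i$ tends to zero by dominated convergence. So (A1) gives
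$$\nu_i([1,\infty)\mid\theta_{-i})\le\sigma-1. \tag{A2}$$

Now let $\theta_i=1/q_i$, with $q$ uniform on $(0,1)^n$. For each $i$, choose a nonempty set $A_i$ of rivals as a measurable function of $q_{-i}$, and put
$$m_i=\min_{j\ne i}q_j,\qquad S_i=\sum_{j\in A_i}q_j,\qquad\delta_i=e^{-m_i/S_i}.$$
Let $h=h(q)$ be the bidder with the highest value, and define
$$\chi(q)=\frac{e^{(q_h-m_h)/S_h}}{S_h}\le\frac1{S_h}.$$
Keeping only $h$ and the members of $A_h$ in the second sum of (A1), we obtain
$$1+|A_h|-\sigma\le\sum_i\int_{s\le1/q_i}\big(s(q_h+S_h)-1\big)\,\nu_i(ds\mid\theta_{-i}). \tag{A3}$$

Multiply (A3) by $\chi$ and integrate over $q$. Since $\int_0^{m_i}\chi\,dq_i=1-\delta_i$, the function $\chi$ is integrable, and the left-hand side becomes
$$\sum_iE\big[(1+|A_i|-\sigma)(1-\delta_i)\big].$$
On the right, the integrand is at least $-\chi$ and the measures $\nu_i$ are uniformly bounded. We may therefore integrate the $i$-th term over $q_i$ first. We claim that, for all $s\ge1$ and $q_{-i}$,
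$$\int_0^{1/s}\chi(q)\big(s(q_h+S_h)-1\big)\,dq_i\le\delta_i. \tag{A4}$$

For $q_i<m_i$ we have $h=i$, and the integrand has antiderivative $e^{(q_i-m_i)/S_i}(sq_i-1)$. If $1/s\le m_i$, the integral therefore equals $\delta_i$. If $1/s>m_i$, the interval $(0,m_i)$ contributes $\delta_i+sm_i-1$. On $(m_i,1/s)$ we have $sq_h\le1$ and $\chi S_h\le1$, so the integrand is at most $s$. This interval contributes at most $1-sm_i$, which proves (A4).

By (A2) and (A4), the integrated right-hand side of (A3) is at most $(\sigma-1)\sum_iE[\delta_i]$. Rearranging and letting $\lambda\downarrow1$ gives
$$\rho\ge1+\frac1n\sum_iE\big[|A_i|(1-e^{-m_i/S_i})\big]. \tag{A5}$$

For $n=2$, we have $|A_i|=1$ and $S_i=m_i$, so $\rho\ge2-1/e$.

For $n\ge3$, let $r$ be the ratio of the smallest to the second smallest coordinate of $q_{-i}$. It is uniform on $(0,1)$. Let $A_i$ consist of the highest rival if $r<2/3$, and of the two highest rivals otherwise. In the latter case, the term inside the expectation in (A5) is $2(1-e^{-r/(1+r)})$. This is concave in $r$, so it lies above its chord on $[2/3,1]$. Hence
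$$\rho\ge1+\tfrac23(1-e^{-1})+\tfrac13\big(2-e^{-2/5}-e^{-1/2}\big)>1.662.$$
*Q.E.D.*

## Appendix D

This appendix proves Theorem 3.

*Upper bound.* Let $n\ge3$ and fix a feasible rule $a$. Let $h$ be the highest bidder, with ties broken by index. Let $S(\theta)$ be the largest total value of a set in $\mathcal I$ that excludes $h$. Then $T_a\le x_h^a+S$. We bound the expectation of the right-hand side with three feasible monotone rules.

The first is $b_i=\bar a_i\mathbf 1\{i=h\}$, as in Ronen (2001). Its revenue is at least $x_h^a$, so $E[x_h^a]\le R(p)$.

The second serves $h$ alone if $\theta_h\ge S$, and otherwise serves nobody. The winner pays at least $S$, so $E[S\,\mathbf 1\{\theta_h\ge S\}]\le R(p)$.

The third uses the random rounding of Goldberg and Hartline (2003). Put $M=n\ln n$ and draw $\omega$ uniformly from $(0,1)$. Let $\tau$ be the largest number $M^{\omega+j}$, with $j\in\mathbb Z$, that does not exceed $\theta_h$. Let $C=\{i:\theta_i\ge\tau\}$. Serve a largest feasible subset of $C$, selected as a function of $C$ alone.

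If a winner raises his bid, then either $C$ is unchanged or he becomes its only member. So the rule is monotone. If $|C|\ge2$, a winner who bids below $\tau$ leaves $\tau$ unchanged and loses. In that case every winner pays at least $\tau$.

Let $A$ be a set attaining $S$. Since $h\in C\setminus A$, revenue is at least $\tau|A\cap C|$. Moreover, $\ln\tau$ is uniform on an interval of length $\ln M$ ending at $\ln\theta_h$. The mean revenue at $\theta$ is thus at least
$$\sum_{i\in A}\frac{\theta_i-\theta_h/M}{\ln M}\ge\frac{S-\theta_h/\ln n}{\ln M}.$$
When $\theta_h<S$, this is at least $S(1-1/\ln n)/\ln M$. Combining the three bounds,
$$\rho_n^*\le2+\frac{\ln(n\ln n)}{1-1/\ln n}=(1+o(1))\ln n.$$

*Lower bound.* For large $n$, put $m=\lceil(\ln n)^2\rceil$, $k=\lfloor n/m\rfloor$ and $K=\lfloor k/m^2\rfloor$. Form $m$ groups of $k$ bidders, and let $\mathcal I$ consist of the subsets of single groups. Any remaining bidders can be added as singletons with one arbitrarily small value, which changes both revenues arbitrarily little.

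Let the values $v_i\in\{1,\dots,K\}$ be independent, with $\Pr(v_i\ge j)=1/j$. Their mean is the harmonic number $H_K$, and their second moment is at most $2K$. Independently choose a group $J$ uniformly at random. Set $\pi_i=v_i$ for $i\in J$ and $\pi_i=\infty$ otherwise. Lemma 1 gives $R^U(p_L)\ge kH_K$. It remains to bound the revenue of an arbitrary $b\in\mathcal B$.

We use the following fact. If $m$ random variables have common mean $\alpha$ and variances at most $D$, their expected maximum is at most $\alpha+\sqrt{mD}$. Indeed, the largest deviation is at most the square root of the sum of squared deviations.

The vector with coordinates $\max_{\pi_i}b_i^\pi(v)$ is feasible, and no bidder pays more than the value of his allocation. Since $J$ is independent of $v$, its members pay in expectation at most
$$\frac1m\,E\max_{\text{groups }I}\sum_{i\in I}v_i\le\frac{kH_K+\sqrt{2mkK}}m=o(k).$$

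Let $b^\infty$ be the rule in the family for which all prices are infinite. Payments are nonnegative, so the bidders outside $J$ pay at most its total revenue. We have $s\Pr(v_i\ge s)=1$ for every type $s$. By (3), bidder $i$'s expected payment under $b^\infty$ is therefore
$$E[b_i^\infty(K,v_{-i})]=E[K\,\mathbf 1\{v_i=K\}\,b_i^\infty(v)].$$
Hence the revenue of $b^\infty$ is at most
$$E\max_{\text{groups }I}\sum_{i\in I}K\,\mathbf 1\{v_i=K\}\le k+\sqrt{mkK}=(1+o(1))k.$$
By (7), $\rho_n^*\ge(1-o(1))H_K=(1-o(1))\ln n$. *Q.E.D.*
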